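# Metric Entropy Determines the Bit Complexity of Distributed Lipschitz Convex Optimization, up to Logarithms, for Entropy Exponents at Least One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits a network of agents must exchange to minimize the average of private convex functions plus a common convex term. The private functions are Lipschitz in the Euclidean norm, and the domain of the common term lies in a known compact convex set $X\subset\mathbb R^d$. Suppose that the metric entropy of $X$ at scale $\delta$ is $O(\delta^{-p})$ for some $p\ge1$. We give a proximal-gradient method, using shared randomness, that reaches expected accuracy $\epsilon$ with an expected total of $\tilde O(\epsilon^{-p})$ bits per link on any fixed connected graph. The hidden factors are polylogarithmic in $1/\epsilon$, the dimension and the number of agents. When the entropy estimate is sharp, this matches the number of bits needed merely to transmit an $\epsilon$-solution, so on a given network no protocol does better by more than such factors. The method keeps the accelerated iteration counts, $\tilde O(\epsilon^{-1})$ in general and $\tilde O(\epsilon^{-1/2})$ for smooth functions. It also runs on time-varying networks, at the cost of a mixing-time factor.

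## I. Introduction

Many estimation and learning tasks over networks have the form

$$\min_{x\in\mathbb R^d} f(x)=g(x)+h(x),\qquad g(x)=\frac1m\sum_{i=1}^m g_i(x),\tag{1}$$

where the convex function $g_i$ is private to agent $i$ and the convex function $h$ is known to everyone. The common term expresses structure in the solution, such as sparsity, low rank or monotonicity. Chen and Ozdaglar [1] showed that Nesterov acceleration can be applied to (1) over a time-varying network by placing a multi-step consensus stage before the proximal step. Optimal numbers of communication rounds have since been found in several models [2]–[4].

A round in these methods carries vectors of length $d$, even when the solution has a much shorter description. The structure appears only after the proximal step, and in the experiments of [1] the method stalls away from the optimum if consensus is postponed until then. We therefore ask how much communication the common term can save.

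Let the domain of $h$ lie in a convex set $X$ of diameter at most $R$, let each $g_i$ be $G$-Lipschitz, and put $\nu=GR/\epsilon$. In the worst case, writing down an $\epsilon$-solution takes as many bits as the metric entropy of $X$ at a scale of order $R/\nu$. This lower bound goes back to Tsitsiklis and Luo [5]. It does not charge for finding the solution. An accelerated method takes about $\nu$ iterations, so messages of that length would exceed the bound by a factor of $\nu$.

In this paper we show that the lower bound is attained for every convex set whose entropy grows like a power with exponent at least one. Suppose that the entropy at scale $\delta R$ is at most $A\delta^{-p}$ for all $\delta$, with $p\ge1$. We allow shared randomness, do not charge for local computation, and measure errors and bits in expectation.

- On any fixed connected graph, $\tilde O(A\nu^p)$ bits per link suffice for the entire computation (Theorem 1).
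- If the entropy estimate is sharp at scale $32R/\nu$, every protocol makes each agent receive $\Omega(A\nu^p)-O(1)$ bits on some Lipschitz instance (Theorem 2).
- For $L$-smooth functions on an $\ell_1$ ball with $d\ge LR^2/\epsilon\ge1$, the complexity on a given network is $\tilde\Theta(\min\{d,\nu^2\})$ (Theorem 3). The whole optimization then costs at most polylogarithmically many dense vectors.

The method has two main features. First, it divides $\mathbb R^d$ into orthogonal subspaces on which $X$ has controlled Gaussian width. Gradient components in the larger subspaces are transmitted less often, and their changes are tracked by short random sketches. Second, it averages the proximal operator over Gaussian perturbations. The effect of the sketching error then depends on Gaussian widths of $X$, although its Euclidean norm grows with $d$. This is why we need no assumption on the shape of $X$ beyond convexity and entropy.

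Our paper is related to work on the bit complexity of optimization. The entropy bound is nearly tight for well-conditioned smooth problems on a cube [5], [6], and [7] studies linear systems, regression and linear programs. These bounds are polynomial in $d$, as are those of accelerated methods with compressed gradient differences [8], [9]. Bandwidth limits for stochastic nonconvex problems are studied in [10].

Closer to our question, shared Gaussian sketches have been used to exploit a small Hessian trace [11], and random projections to exploit a constraint set of small Gaussian width [12]. Sublinear communication for learning linear models is obtained in [13]. On the $\ell_1$ ball, two-point mirror descent [14] already yields $\tilde O(\nu^2)$ transmitted scalars, in $\tilde O(\nu^2)$ rounds. Guarantees of that kind average out noise and do not go below $\nu^2$. To our knowledge, no earlier method attains the entropy bound on general convex sets.

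We use several known ideas: momentum toward reference points [15], with random refreshes [16] and on several time scales [17]; Gaussian smoothing from online learning [18]; and smoothing of nonsmooth objectives [19]. Lemma 1 is a variant of estimates of Milman and Pisier [20], and we prove the form we need.

Section II gives preliminary results. Section III presents the method, its analysis and the lower bounds. Section IV treats examples, and Section V concludes.

**Notations and Definitions:**

- The norm $\|\cdot\|$ is Euclidean, a prime denotes transposition, and $P_E$ is the orthogonal projection onto a subspace $E$. Iteration numbers of vectors are superscripts in parentheses.
- The *metric entropy* $H(Y,\rho)$ is the natural logarithm of the least number of closed balls of radius $\rho$, centered in $Y$, that cover $Y$.
- The vector $\zeta$ is standard Gaussian in $\mathbb R^d$. The *Gaussian width* of a compact set $Y$ is $w(Y)=\mathbb E\max_{x\in Y}\langle\zeta,x\rangle$. By Jensen's inequality, $w(P_EY)$ is nondecreasing in $E$.
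- We write $\mathrm{prox}_h^T\{\theta\}=\arg\min_x\{h(x)+\|x-\theta\|^2/(2T)\}$.
- The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ may depend on $p$. A tilde also hides a fixed power of $\log(2dm\nu)$.

## II. Preliminaries

Section II-A converts the entropy bound into a bound on Gaussian widths. Section II-B shows that these widths control the response of an averaged proximal operator to sketching errors. Both lemmas are proved in the appendix.

**Assumption 1 (Common term).** The function $h$ is closed, proper and convex. Its domain lies in a compact convex set $X$ of diameter at most $R$. For some $A\ge1$ and $p\ge1$,

$$H(X,\delta R)\le A\delta^{-p}\qquad\text{for all }0<\delta\le1.$$

After a translation and the addition of a constant, we may assume that $h(0)=\min h=0$. In particular, $0\in X$.

### A. Entropy and Gaussian Width

We use the following classical results.

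**Proposition 1** [21, Chapters 2 and 5].

(a) (Pisier's inequality) Let $\|\cdot\|_K$ be a norm on a subspace of $\mathbb R^d$. Let $\phi$ be a measurable map from $\mathbb R^d$ into its unit ball, and put $M=\mathbb E[\phi(\zeta)\zeta']$. Then $\mathbb E\|M\zeta\|_K\le C\log(2d)$.

(b) (Sudakov's and Dudley's inequalities) For every compact set $Y\subset\mathbb R^d$,

$$C^{-1}\sup_{\rho>0}\rho\sqrt{H(Y,\rho)}\le w(Y)\le C\int_0^\infty\sqrt{H(Y,\rho)}\,d\rho.$$

A convex set of small entropy need not be close to a subspace of small dimension, as the $\ell_1$ ball shows. We can nevertheless control its Gaussian width outside such a subspace.

**Lemma 1 (Width outside a subspace).** Let Assumption 1 hold with $p\le2$. For every integer $n\ge1$ there is a subspace $F$ with $\dim F\le2n$ and

$$w(P_{F^\perp}X)\le C\log^2(2d)\,R\,A^{1/p}\,n^{1/2-1/p}.$$

### B. Properties of the Averaged Proximal Operator

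Let $\mathbb R^d=E_1\oplus\dots\oplus E_{J+1}$ be an orthogonal decomposition with projections $P_l$. Let $\tau_l>0$ satisfy

$$w(P_lX)\le R\sqrt{\tau_l}.\tag{2}$$

For $T>0$, define

$$Z=\sum_{l=1}^{J+1}\frac{R}{\sqrt{\tau_l}}P_l\zeta,\qquad 
\psi_T(\theta)=\mathbb E_Z\max_x\Big\{\langle\theta+Z,x\rangle-Th(x)-\tfrac12\|x\|^2\Big\}.\tag{3}$$

The maximum is attained at $\mathrm{prox}_h^T\{\theta+Z\}\in X$. Hence $\psi_T$ is smooth and convex, with $\nabla\psi_T(\theta)=\mathbb E_Z\,\mathrm{prox}_h^T\{\theta+Z\}$. Since $h\ge0$, condition (2) gives

$$\psi_T(0)\le(J+1)R^2.\tag{4}$$

A *sketch of size $r_l$* on $E_l$ is a matrix $S_l=r_l^{-1}\sum_{b=1}^{r_l}\zeta_{l,b}\zeta_{l,b}'$, where the $\zeta_{l,b}$ are independent standard Gaussian vectors in $E_l$. Thus $\mathbb ES_l=P_l$. If $E_l=\{0\}$, we set $S_l=0$ and transmit nothing for it.

**Lemma 2 (Response to sketching errors).** Let $S_1,\dots,S_{J+1}$ be independent sketches. For every $\theta$ and all fixed vectors $u_l\in E_l$,

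$$\mathbb E\,\psi_T\Big(\theta+\sum_l(S_l-P_l)u_l\Big)\le\psi_T(\theta)+\frac32\sum_l\frac{\tau_l}{r_l}\|u_l\|^2.$$

## III. Model and Method

We consider problem (1) with $m\ge2$ agents. Let $x^*$ be a minimizer, and put $\bar f(x)=f(x)-f(x^*)$.

**Assumption 2 (Private terms).** Each $g_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz, and has an $L$-Lipschitz gradient. We allow $L=\infty$, which means that differentiability is not required.

For a target accuracy $\epsilon\le\min\{GR/2,LR^2\}$, put

$$\nu=\frac{GR}\epsilon\ge2,\qquad\kappa=\min\Big\{\frac{LR^2}\epsilon,\ \nu^2\Big\}\ge1.$$

The agents know $h$, $X$ and the parameters, and they share a random seed. Messages are bit strings. Timing and silence carry no information, so an agent's output is a function of its objective, the randomness and the string of bits it receives. A protocol is *$\epsilon$-accurate* if, on every instance, each agent outputs a point $\hat x_i$ with $\mathbb E\bar f(\hat x_i)\le\epsilon$.

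**Assumption 3 (Network).** One of the following holds.

(a) The network is a fixed connected undirected graph, known to the agents.

(b) At step $t$ the agents combine their neighbors' values using a doubly stochastic matrix $W(t)$. For known $\Gamma\ge1$ and $\gamma\in(0,1)$, every entry of $W(t)\cdots W(s)$ is within $\Gamma\gamma^{t-s}$ of $1/m$, for all $t\ge s$.

Part (b) holds for the time-varying networks of [1], by [22, Proposition 1(b)]. Our method uses the network only in *consensus stages*, in which the agents add vectors of integers.

**Lemma 3 (Exact sums).** Suppose that each agent holds an integer of magnitude at most $Q\ge1$. Under Assumption 3(a), all agents can learn the sum with $O(\log(mQ))$ bits per link. Under Assumption 3(b), they can learn it in $\bar t=O(\log(m\Gamma Q)/(1-\gamma))$ steps, with messages of $O(\log(mQ\bar t))$ bits.

*Proof:* In case (a), add along a spanning tree and send the result back. In case (b), choose $\bar t$ with $m\Gamma\gamma^{\bar t-1}Q\le1/(4m)$. Run $\bar t$ averaging steps, rounding all values to multiples of $1/(4m\bar t)$ before each step. Stochastic matrices do not increase the maximum norm, so rounding contributes an error of at most $1/(8m)$. Each agent then knows the average to within less than $1/(2m)$, which determines the sum. ∎

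We describe the method for $p\le2$ and $LR^2/\epsilon\le\nu^2$, so that $\kappa=LR^2/\epsilon$. These conditions remain in force until Theorem 1, whose proof reduces the other cases to this one.

*Subspaces.* Let $J=\lceil\log_2\nu\rceil$. For $l=1,\dots,J$, apply Lemma 1 with $n=\lceil A2^{pl}\rceil$, and let $F_l$ be the sum of the first $l$ subspaces obtained. Then $\dim F_l\le8A2^{pl}$. If $d\le8A2^{pJ}$, replace $F_J$ by $\mathbb R^d$. With $F_0=\{0\}$, set

$$E_l=F_l\cap F_{l-1}^\perp\quad(l\le J),\qquad E_{J+1}=F_J^\perp.$$

Condition (2) holds with

$$\tau_l=\Lambda A\,2^{(p-2)(l-1)},\qquad\Lambda=C\log^4(2d)\ge1.$$

For $l\ge2$ this follows from Lemma 1, since $E_l\subset F_{l-1}^\perp$. For $l=1$ it follows from $w(P_1X)\le R\sqrt{\dim F_1}$.

*Rates and sketch sizes.* For $l\le J$, set

$$\beta_l=\max\{2^{1-l},\kappa^{-1/2}\},\qquad r_l=\lceil\Lambda A\kappa^{(p-1)/2}\rceil,$$

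and let $r_{J+1}=\lceil14\Lambda A\nu^p/\sqrt\kappa\,\rceil$. Using $\min\{a,b\}\le a^{2-p}b^{p-1}$ and $2^J\ge\nu$, we obtain

$$\frac{\tau_l}{r_l}\le\beta_l\quad(l\le J),\qquad\frac{\tau_{J+1}}{r_{J+1}}\le\frac{\sqrt\kappa}{14\nu^2}.\tag{5}$$

*Step sizes.* Let

$$T_0=R/G,\qquad\alpha_k=\sqrt{T_{k-1}/(6JL)},\qquad T_k=T_{k-1}+\alpha_k.$$

Let $N$ be the first index with $T_N\ge8JR^2/\epsilon$.

*Iteration.* All agents keep identical copies of vectors $\theta$ and $z$ and of reference points $s_1,\dots,s_J$. Initially $\theta^{(0)}=s_1=\dots=s_J=0$, and $z^{(0)}$ is given by (6d). At iteration $k=1,\dots,N$, put $\omega_l=\beta_lT_{k-1}/J$ and $\Omega=\alpha_k+\sum_{l\le J}\omega_l$, and compute

$$x^{(k)}=\frac1\Omega\Big(\alpha_kz^{(k-1)}+\sum_{l\le J}\omega_ls_l\Big),\tag{6a}$$

$$v^{(k)}=\sum_{l\le J}\Big[P_l\nabla g(s_l)+S_l\big(\nabla g(x^{(k)})-\nabla g(s_l)\big)\Big]+S_{J+1}\nabla g(x^{(k)})+e^{(k)},\tag{6b}$$

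$$\theta^{(k)}=\theta^{(k-1)}-\alpha_kv^{(k)},\tag{6c}$$

$$z^{(k)}=\frac1N\sum_{b=1}^N\mathrm{prox}_h^{T_k}\{\theta^{(k)}+Z_b\},\tag{6d}$$

$$y^{(k)}=\frac1\Omega\Big(\alpha_kz^{(k)}+\sum_{l\le J}\omega_ls_l\Big).\tag{6e}$$

Then replace each $s_l$ by $y^{(k)}$ with probability

$$(\alpha_k+\beta_lT_{k-1})/T_k.\tag{6f}$$

The sketches $S_l$, the copies $Z_b$ of $Z$ and the decisions (6f) are independent and are drawn afresh from the shared seed. The output is $\hat x=J^{-1}\sum_ls_l$.

Only (6b) needs communication. Each agent $i$ contributes two kinds of numbers to the consensus stages:

1. Whenever $s_l$ is initialized or replaced, the coordinates of $P_l\nabla g_i(s_l)$ in a fixed orthonormal basis of $E_l$.
2. At each iteration, the inner products of the unit vectors $\zeta_{l,b}/\|\zeta_{l,b}\|$ with $\nabla g_i(x^{(k)})-\nabla g_i(s_l)$, or with $\nabla g_i(x^{(k)})$ when $l=J+1$.

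These numbers lie in $[-2G,2G]$. Each is rounded to a multiple of $\eta=\epsilon/(8dR)$, and is thus represented by an integer of magnitude $O(d\nu)$. The vector $e^{(k)}$ in (6b) is the resulting rounding error. The sums are exact, so all agents obtain the same $v^{(k)}$.

### A. Formulation as an Inexact Method

We first separate the error in $v^{(k)}$ into a small part and a centered part.

**Proposition 2 (Gradient errors).** We have $v^{(k)}=\nabla g(x^{(k)})+\xi^{(k)}+e^{(k)}$, where $\mathbb E\|e^{(k)}\|\le\epsilon/(4R)$. Conditionally on the first $k-1$ iterations, $\xi^{(k)}$ has mean zero and

$$\tfrac12\,\mathbb E\Big[\psi_{T_{k-1}}\big(\theta^{(k-1)}-2\alpha_k\xi^{(k)}\big)-\psi_{T_{k-1}}\big(\theta^{(k-1)}\big)\Big]\le\sum_{l\le J}\omega_lD_l+\frac{\alpha_k\epsilon}4,\tag{7}$$

where $D_l=g(s_l)-g(x^{(k)})-\langle\nabla g(x^{(k)}),s_l-x^{(k)}\rangle$.

*Proof:* Each averaged number has error at most $\eta$, so

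$$\|e^{(k)}\|\le\eta\sqrt d+\eta\sum_l\frac1{r_l}\sum_b\|\zeta_{l,b}\|^2.$$

The expectation of the right side is at most $2\eta d=\epsilon/(4R)$.

Put $u_l=P_l(\nabla g(x^{(k)})-\nabla g(s_l))$ for $l\le J$, and $u_{J+1}=P_{J+1}\nabla g(x^{(k)})$. Then $\xi^{(k)}=\sum_l(S_l-P_l)u_l$, which is centered. By Lemma 2, the left side of (7) is at most

$$3\alpha_k^2\sum_l\frac{\tau_l}{r_l}\|u_l\|^2.$$

For $l\le J$, convexity and smoothness give $\|u_l\|^2\le2LD_l$. By (5), term $l$ is therefore at most $6L\alpha_k^2\beta_lD_l=\omega_lD_l$.

For the last term, $T_{k-1}<8JR^2/\epsilon$ implies $\alpha_k\le\sqrt{4/3}\,R^2/(\epsilon\sqrt\kappa)$. Together with (5) and $\|u_{J+1}\|\le G$, this bounds the term by $(3\sqrt{4/3}/14)\,\alpha_k\epsilon\le\alpha_k\epsilon/4$. ∎

### B. Convergence Rate Analysis

The reference points in (6a) produce negative terms that cancel the sum in (7). To see this, define

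$$\Psi_k=\psi_{T_k}(\theta^{(k)})-\langle\theta^{(k)},x^*\rangle+T_kh(x^*)+\tfrac12\|x^*\|^2,\qquad V_k=\frac{T_k}J\sum_{l\le J}\bar f(s_l^{(k)})+\Psi_k,$$

where $s_l^{(k)}$ is the reference point after iteration $k$. Taking $x=x^*$ in (3) shows that $\Psi_k\ge0$.

**Lemma 4 (Recursion for the potential).** For $1\le k\le N$,

$$\mathbb EV_k\le\mathbb EV_{k-1}+\frac{\alpha_k\epsilon}2+\frac{R^2}{2N}.$$

*Proof:* We drop the index $k$ from $x,y,v,\xi,e$ and $\alpha$, and write $s_l=s_l^{(k-1)}$.

Smoothness bounds $g(y)$ by the linearization of $g$ at $x$ plus $\frac L2\|y-x\|^2$. That linearization equals $g(s_l)-D_l$ at $s_l$, and is at most $g(x^*)+\langle\nabla g(x),z^{(k)}-x^*\rangle$ at $z^{(k)}$. Moreover, $y-x=\alpha(z^{(k)}-z^{(k-1)})/\Omega$. Since $\beta_1=1$, we have $\Omega\ge T_{k-1}/J$ and hence $L\alpha^2/(2\Omega)\le1/12$. Using (6e) and the convexity of $h$, we get

$$\begin{aligned}\Omega\bar f(y)\le{}&\sum_l\omega_l\big(\bar f(s_l)-D_l\big)+\tfrac1{12}\|z^{(k)}-z^{(k-1)}\|^2\\&+\alpha\big[\langle\nabla g(x),z^{(k)}-x^*\rangle+h(z^{(k)})-h(x^*)\big].\end{aligned}\tag{8}$$

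We next pass from the sample mean in (6d) to its expectation. For an independent copy of $Z$, let

$$\pi_k=\mathrm{prox}_h^{T_k}\{\theta^{(k)}+Z\},\qquad\bar z^{(k)}=\mathbb E_Z\pi_k,\qquad\bar h_k=\mathbb E_Zh(\pi_k).$$

Conditionally on everything before (6d), we have $\mathbb Ez^{(k)}=\bar z^{(k)}$, $\mathbb Eh(z^{(k)})\le\bar h_k$ and $\mathbb E\|z^{(k)}-\bar z^{(k)}\|^2\le R^2/N$. The last bound, applied at $k$ and $k-1$, gives

$$\tfrac1{12}\mathbb E\|z^{(k)}-z^{(k-1)}\|^2\le\tfrac14\mathbb E\|\bar z^{(k)}-\bar z^{(k-1)}\|^2+\frac{R^2}{2N}.\tag{9}$$

Now let $\Delta$ measure how far $\pi_k$ is from solving the previous maximization in (3):

$$\Delta=\psi_{T_{k-1}}(\theta^{(k-1)})-\mathbb E_Z\Big[\langle\theta^{(k-1)}+Z,\pi_k\rangle-T_{k-1}h(\pi_k)-\tfrac12\|\pi_k\|^2\Big].$$

Strong concavity and Jensen's inequality give

$$\Delta\ge\tfrac12\|\bar z^{(k)}-\bar z^{(k-1)}\|^2.\tag{10}$$

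Since $\pi_k$ attains the maximum that defines $\psi_{T_k}(\theta^{(k)})$, we have the identity

$$\alpha\big[\langle v,\bar z^{(k)}-x^*\rangle+\bar h_k-h(x^*)\big]=\Psi_{k-1}-\Psi_k-\Delta.\tag{11}$$

Using $\pi_k$ as a candidate in the maximum that defines $\psi_{T_{k-1}}(\theta^{(k-1)}-2\alpha\xi)$ gives

$$-\alpha\langle\xi,\bar z^{(k)}\rangle\le\tfrac12\Delta+\tfrac12\big[\psi_{T_{k-1}}(\theta^{(k-1)}-2\alpha\xi)-\psi_{T_{k-1}}(\theta^{(k-1)})\big].\tag{12}$$

We also have $\mathbb E\langle\xi,x^*\rangle=0$ and $\mathbb E|\langle e,\bar z^{(k)}-x^*\rangle|\le\epsilon/4$. Substituting $\nabla g(x)=v-\xi-e$ and using (7), (11) and (12), we find that the second line of (8) has expectation at most

$$\mathbb E\Big[\Psi_{k-1}-\Psi_k-\tfrac12\Delta+\sum_l\omega_lD_l\Big]+\frac{\alpha\epsilon}2.$$

The terms $D_l$ cancel in (8). By (10), the term $-\Delta/2$ absorbs the first term on the right of (9). Hence

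$$\mathbb E\big[\Omega\bar f(y)+\Psi_k\big]\le\mathbb E\Big[\sum_l\omega_l\bar f(s_l)+\Psi_{k-1}\Big]+\frac{\alpha\epsilon}2+\frac{R^2}{2N}.$$

Finally, averaging over the decisions (6f) gives

$$\mathbb E\,\frac{T_k}J\sum_l\bar f(s_l^{(k)})=\mathbb E\Big[\sum_l\Big(\frac{T_{k-1}}J-\omega_l\Big)\bar f(s_l)+\Omega\bar f(y)\Big].$$

The last two relations prove the lemma. ∎

**Proposition 3 (Accuracy and message count).** Method (6) satisfies $\mathbb E\bar f(\hat x)\le\epsilon$ and $N=O(J\sqrt\kappa)$. The expected total number of integers contributed by an agent is

$$O\big(\Lambda J^2\,[A\kappa^{p/2}+\min\{d,A\nu^p\}]\big).\tag{13}$$

*Proof:* We have $T_0(\bar f(0)+h(x^*))=T_0(g(0)-g(x^*))\le R^2$. With (4), this gives $V_0\le(J+\frac52)R^2$. By convexity and Lemma 4,

$$\mathbb E\bar f(\hat x)\le\frac{\mathbb EV_N}{T_N}\le\frac{(J+3)R^2}{T_N}+\frac\epsilon2\le\epsilon.$$

To bound $N$, put $b_k=\sqrt{6JLT_k}$. Then $b_k^2=b_{k-1}^2+b_{k-1}$ and $b_0^2\ge1/\nu$. While $b_k\le1$, its square at least doubles at each iteration. Afterward $b_k$ increases by at least $1/3$ per iteration. The method stops once $b_k^2\ge48J^2\kappa$, so $N=O(J\sqrt\kappa)$. Also $T_N\le16JR^2/\epsilon$, so $\log(T_N/T_0)=O(J)$.

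The sketches on $E_1,\dots,E_J$ use $O(NJ\Lambda A\kappa^{(p-1)/2})$ integers. The sketches on $E_{J+1}$ are needed only if $d>A\nu^p$, and they then use $O(J\Lambda A\nu^p)$ integers. Both counts are within (13).

By (6f), the expected number of times that $s_l$ is initialized or replaced is at most

$$1+N\beta_l+\sum_k\alpha_k/T_k\le N\beta_l+O(J).$$

Each such event costs $\dim E_l$ integers. If $2^{l-1}\le\sqrt\kappa$, then $\beta_l\dim E_l\le32A\kappa^{(p-1)/2}$. Otherwise $N\beta_l=O(J)$. The total is therefore $O(J^2A\kappa^{p/2}+J\dim F_J)$. Since $\dim F_J\le\min\{d,32A\nu^p\}$, this proves (13). ∎

We can now state the main result for all $p\ge1$ and all $L\le\infty$.

**Theorem 1 (Total communication).** Let Assumptions 1–3 hold, and let $\epsilon\le\min\{GR/2,LR^2\}$. There is an $\epsilon$-accurate protocol with shared randomness that uses $O(\sqrt\kappa\log\nu)$ consensus stages. Under Assumption 3(a), the expected total number of bits on each link is

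$$\tilde O(A\nu^p).$$

If $p\le2$, it is also

$$\tilde O\big(A\kappa^{p/2}+\min\{d,A\nu^p\}\big).$$

Under Assumption 3(b), the same bounds hold with an additional factor $O(\bar t\log(2\bar t))$, where $\bar t=O(\log(m\Gamma d\nu)/(1-\gamma))$.

*Proof:* Suppose first that $p\le2$. Since $\kappa\le\nu^2$, it suffices to prove the second bound. If $LR^2/\epsilon\le\nu^2$, it follows from Proposition 3 and Lemma 3. Otherwise, each agent replaces $g_i$ by its Moreau envelope

$$\tilde g_i(x)=\min_u\Big\{g_i(u)+\frac{G^2}{2\epsilon}\|u-x\|^2\Big\}.$$

This function is convex, $G$-Lipschitz and $(G^2/\epsilon)$-smooth, and $0\le g_i-\tilde g_i\le\epsilon/2$. Apply Proposition 3 with accuracy $\epsilon/2$, for which the two parameters are $2\nu$ and $2\nu^2$.

Suppose now that $p>2$. Let $\rho=\epsilon/(4G)$, let $Y\subset X$ be a smallest $\rho$-net, and let $\tilde X$ be its convex hull. For every $r>0$ we have $H(Y,r)\le\min\{H(X,\rho),H(X,r/2)\}$. Dudley's inequality gives

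$$w(\tilde X)=w(Y)=O\big(R\sqrt A\,\nu^{p/2-1}\big).$$

By Sudakov's inequality, $\tilde X$ satisfies the entropy bound with exponent $2$ and constant $\tilde A=O(A\nu^{p-2})$. Define

$$\tilde h(u)=\min\{h(x):\|x-u\|\le\rho\}\quad\text{for }u\in\tilde X,$$

and $\tilde h=\infty$ elsewhere. This function is closed, proper and convex. A net point near $x^*$ shows that $\min(g+\tilde h)\le f(x^*)+\epsilon/4$.

Use the first part of the proof to minimize $g+\tilde h$ to accuracy $\epsilon/2$. This costs $\tilde O(\tilde A\nu^2)=\tilde O(A\nu^p)$ bits. From the resulting point $u$, each agent outputs a point $x$ that attains $\tilde h(u)$. Then $f(x)\le g(u)+\tilde h(u)+\epsilon/4$, so the output is $\epsilon$-accurate. ∎

The case $L=\infty$ includes objectives with distinct Lipschitz nondifferentiable terms, since these can be absorbed into the $g_i$.

### C. Can Fewer Bits Suffice?

The following bounds apply to all protocols, with arbitrary local computation and arbitrarily many rounds. The first is the packing argument of [5], adapted to randomized protocols.

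**Theorem 2 (Cost of transmitting the answer).** Let $h$ be the indicator function of $X$, and let $\epsilon\le\min\{GR/2,LR^2\}$. Consider any protocol that is $\epsilon$-accurate on all instances satisfying Assumption 2. For each agent there is an instance on which it receives, in expectation, at least

$$\frac{H(X,32R/\sqrt\kappa)}{4\log2}-\frac12\quad\text{bits.}$$

*Proof:* Let $Y$ be a maximal subset of $X$ whose points are more than $32R/\sqrt\kappa$ apart. Then $\log|Y|\ge H(X,32R/\sqrt\kappa)$. For $c\in Y$, give the chosen agent the zero function, and give every other agent

$$g_j(x)=\min_u\Big\{G\|u-c\|+\frac L2\|u-x\|^2\Big\}.$$

When $L=\infty$ this means $G\|x-c\|$. Writing $r=\|x-c\|$, we have $\bar f(x)\ge\frac14\min\{Lr^2,Gr\}$. By Markov's inequality, with probability at least $3/4$ the agent's output is within $16R/\sqrt\kappa$ of $c$, and so identifies $c$.

Let $b$ be the largest expected number of bits received on these instances. With probability at least $1/2$, the agent identifies $c$ after receiving at most $4b$ bits. Some fixed choice of the randomness therefore achieves this for half of the points of $Y$. There are fewer than $2^{4b+1}$ such strings, so $2^{4b+1}\ge|Y|/2$. ∎

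**Corollary 1 (Bit complexity for Lipschitz functions).** Let $h$ be the indicator function of a set $X$ satisfying Assumption 1, and let $L=\infty$. Suppose that $H(X,32R/\nu)\ge cA\nu^p\ge2$ for a constant $c>0$. On a connected graph of bounded degree, the least worst-case expected number of bits sent and received per agent by an $\epsilon$-accurate protocol is

$$\tilde\Theta\big(H(X,32\epsilon/G)\big)=\tilde\Theta(A\nu^p).$$

On any other network satisfying Assumption 3, the same holds with constants that depend on the network.

For smooth functions, Theorem 2 accounts only for the term $A\kappa^{p/2}$. On the $\ell_1$ ball the other term is necessary as well.

**Theorem 3 (Smooth functions on the $\ell_1$ ball).** Let $h$ be the indicator function of $\{x:\|x\|_1\le R/2\}$, and let $d$ and $\nu$ exceed an absolute constant. Divide the agents into two groups of at least $m/3$ agents each. On some instance with linear $G$-Lipschitz functions, any $\epsilon$-accurate protocol sends $\Omega(\min\{d,\nu^2\})$ expected bits between the groups. Consequently, if $1\le LR^2/\epsilon\le d$, the bit complexity on a given network satisfying Assumption 3 is $\tilde\Theta(\min\{d,\nu^2\})$.

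*Proof:* Let $n=\min\{d,\lfloor(\nu/48)^2\rfloor\}$. Suppose that the groups have sizes $m_1,m_2$ and hold sets $U_1,U_2\subset\{1,\dots,n\}$. Deciding whether the sets intersect, with error probability at most $1/3$, requires $\Omega(n)$ bits [23]. By truncation and repetition, the same holds for the expected number of bits.

Give each agent in group $a$ the function

$$g_i(x)=-\frac m{3m_a}\,\frac G{\sqrt n}\,\langle\mathbf 1_{U_a},x\rangle.$$

If the sets intersect, then $f(x^*)=-GR/(3\sqrt n)$. Since $4\epsilon\le GR/(12\sqrt n)$, with probability at least $3/4$ a given agent's output $\hat x$ satisfies $\langle\mathbf 1_{U_1}+\mathbf 1_{U_2},\hat x\rangle\ge3R/4$. At least half of the $\ell_1$ norm of $\hat x$ then lies on $U_1\cap U_2$.

That agent samples four coordinates with probabilities proportional to their magnitudes, and the groups test them using $O(\log n)$ bits. They find a common element with probability at least $\frac34\cdot\frac{15}{16}>\frac23$, and they never report a false one. This proves the lower bound.

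The ball has Gaussian width $O(R\sqrt{\log(2d)})$. By Sudakov's inequality, Assumption 1 holds with $p=2$ and $A=O(\log(2d))$. Since $\kappa\le\min\{d,\nu^2\}$, Theorem 1 gives the upper bound. ∎

## IV. Examples

The table gives the complexity from Corollary 1 for Lipschitz objectives, with $\nu$ larger than a constant. Each bound is attained with $O(\nu\log\nu)$ consensus stages.

| Set $X$ | $p$ | Range | Total bits per agent |
|---|---|---|---|
| Monotone vectors, $0\le x(1)\le\dots\le x(d)\le d^{-1/2}$ | $1$ | $\nu\le d$ | $\tilde\Theta(\nu)$ |
| Ellipsoid, $\sum_j j^{2/p}x(j)^2\le1$ | any $p\ge1$ | $\nu^p\le d$ | $\tilde\Theta(\nu^p)$ |
| Unit $\ell_1$ ball | $2$ | $\nu^2\le d$ | $\tilde\Theta(\nu^2)$ |
| Unit nuclear norm ball of $q\times q$ matrices | $2$ | $\nu^2\le q$ | $\tilde\Theta(q\nu^2)$ |

The upper entropy estimates in the first two rows are classical [24], [25]. The other two follow from Sudakov's inequality, since the widths are $O(\sqrt{\log(2d)})$ and $O(\sqrt q)$.

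The lower estimates follow by comparing volumes. The monotone set contains an $n$-dimensional box of staircases with sides of order $n^{-3/2}$. The ellipsoid and the $\ell_1$ ball contain $n$-dimensional balls of radii $n^{-1/p}$ and $n^{-1/2}$. The nuclear norm ball contains an $nq$-dimensional ball of radius $n^{-1/2}$, formed by matrices supported on $n$ rows.

In the first row, the method sends on average only polylogarithmically many bits per iteration, and it still needs only $\tilde O(\nu)$ iterations.

The $\ell_1$-regularized logistic regression problem of [1] also falls under Theorem 1. With $h(x)=\lambda\|x\|_1$, comparison with $x=0$ gives $\|x^*\|_1\le(\log2)/\lambda$, so $h$ may be restricted to that ball. On a given network, the total cost is then $\tilde O(G^2/(\lambda\epsilon)^2)$ bits per link, with $\tilde O(\sqrt{L/(\lambda^2\epsilon)})$ consensus stages.

## V. Conclusion and Future Work

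We showed that, for convex sets whose entropy grows like $\delta^{-p}$ with $p\ge1$, distributed minimization of Lipschitz convex functions on a given network costs as many bits as transmitting the answer, up to polylogarithmic factors. The method uses shared randomness and keeps the accelerated iteration count up to a logarithm.

Several questions are not settled here. For $p<1$, Theorem 1 gives $\tilde O(A\nu)$ bits, which exceeds the entropy bound. For smooth objectives we have shown that the term $\min\{d,A\nu^p\}$ is necessary only on the $\ell_1$ ball. We have not optimized the logarithmic factors or the dependence on a time-varying network. Finally, the subspaces of Lemma 1 are chosen once for each $X$, and we have not analyzed the cost of computing them.

## References

[1] A. I. Chen and A. Ozdaglar, "A fast distributed proximal-gradient method," arXiv:1210.2289, 2012.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704, 2017.

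[3] D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469, 2021.

[4] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031, 2024.

[5] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, 1987.

[6] J. H. Korhonen and D. Alistarh, "Towards tight communication lower bounds for distributed optimisation," *NeurIPS*, 2021.

[7] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[8] Z. Li, D. Kovalev, X. Qian, and P. Richtárik, "Acceleration for compressed gradient descent in distributed and federated optimization," *ICML*, 2020.

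[9] Z. Li and P. Richtárik, "CANITA: Faster rates for distributed convex optimization with communication compression," *NeurIPS*, 2021.

[10] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[11] P. Yue et al., "CORE: Common random reconstruction for distributed optimization with provable low communication complexity," preprint, 2023.

[12] S. P. Kasiviswanathan, "SGD with low-dimensional gradients with applications to private and distributed learning," *UAI*, 2021.

[13] J. Acharya, C. De Sa, D. J. Foster, and K. Sridharan, "Distributed learning with sublinear communication," *ICML*, 2019.

[14] O. Shamir, "An optimal algorithm for bandit and zero-order convex optimization with two-point feedback," *Journal of Machine Learning Research*, vol. 18, 2017.

[15] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

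[16] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," *ALT*, 2020.

[17] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

[18] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," *COLT*, 2014.

[19] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, 2005.

[20] V. D. Milman and G. Pisier, "Gaussian processes and mixed volumes," *Annals of Probability*, vol. 15, 1987.

[21] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[22] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[23] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM Journal on Discrete Mathematics*, vol. 5, 1992.

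[24] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Section 2.7. Springer, 1996.

[25] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Chapter 5. Cambridge University Press, 2019.

## Appendix

### Proof of Lemma 1

We may assume that $n<d$. Let $K=X-X$, which contains $X$ and is the unit ball of a norm on its span. Consider the bounded convex set of matrices

$$\mathcal M=\{\mathbb E[\phi(\zeta)\zeta']:\ \phi:\mathbb R^d\to X\text{ measurable}\}.$$

We first bound the singular values $\sigma_1\ge\dots\ge\sigma_d$ of a matrix $M\in\mathcal M$. By Proposition 1(a) and Markov's inequality, $M\zeta\in\lambda K$ with probability at least $1/2$, where $\lambda=C\log(2d)$.

Fix $j$ with $\sigma_j>0$. The set $X$ is covered by at most $e^j$ balls of radius $R(A/j)^{1/p}$. For $j\ge A$ this is Assumption 1, and for $j<A$ one ball suffices. Hence $\lambda K$ is covered by at most $e^{2j}$ balls of radius $\rho=2\lambda R(A/j)^{1/p}$.

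The projection of $M\zeta$ onto the first $j$ left singular vectors has density at most $(2\pi\sigma_j^2)^{-j/2}$. A $j$-dimensional ball of radius $\rho$ has volume at most $(2\pi e\rho^2/j)^{j/2}$. A union bound gives

$$\frac12\le e^{2j}\Big(\frac{e\rho^2}{j\sigma_j^2}\Big)^{j/2},$$

so $\sigma_j\le C\log(2d)RA^{1/p}j^{-1/2-1/p}$. Since $p\le2$, we have $j^{-1/2-1/p}\le n^{1/2-1/p}/j$ for $j>n$. Therefore

$$\sum_{j>n}\sigma_j\le B:=C\log^2(2d)\,RA^{1/p}n^{1/2-1/p}.\tag{14}$$

We now find one subspace that works for all $M$. Let $\mathcal U$ be the compact convex set of symmetric matrices $U$ with $0\preceq U\preceq I$ and $\mathrm{tr}(I-U)\le n$. Given $M\in\mathcal M$, take $U$ to be the projection that removes its first $n$ right singular vectors. Then (14) gives $\mathrm{tr}(MU)\le B$. By the minimax theorem, there is a single $U\in\mathcal U$ with

$$\mathbb E\max_{x\in X}\langle U\zeta,x\rangle=\sup_{M\in\mathcal M}\mathrm{tr}(MU)\le B.$$

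Let $F$ be spanned by the eigenvectors of $U$ with eigenvalue below $1/2$. The trace constraint gives $\dim F\le2n$. Since $P_{F^\perp}\preceq4U^2$, the vector $2U\zeta$ has the law of $P_{F^\perp}\zeta$ plus an independent centered Gaussian vector. Jensen's inequality now gives $w(P_{F^\perp}X)\le2B$. ∎

### Proof of Lemma 2

Write $\psi=\psi_T$. Gaussian integration by parts and (2) give, at every point $\theta$,

$$\mathrm{tr}\big(P_l\nabla^2\psi(\theta)\big)=\frac{\sqrt{\tau_l}}R\,\mathbb E\big\langle P_l\zeta,\mathrm{prox}_h^T\{\theta+Z\}\big\rangle\le\frac{\sqrt{\tau_l}}R\,w(P_lX)\le\tau_l.\tag{15}$$

The Hessian is positive semidefinite, so the same bound holds for its trace on any subspace of $E_l$.

Fix $l$ and a nonzero $u\in E_l$, and put $r=r_l$. Splitting each $\zeta_{l,b}$ into its components parallel and orthogonal to $u$ shows that $(S_l-P_l)u$ has the law of

$$\Big(\frac\chi r-1\Big)u+\frac{\|u\|\sqrt\chi}r\,\zeta_\perp.$$

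Here $\chi$ is chi-squared with $r$ degrees of freedom, and $\zeta_\perp$ is an independent standard Gaussian vector in $E_l\cap u^\perp$.

Let $P$ be the projection onto that subspace. For any point $\vartheta$ and any $s\ge0$, the heat equation and (15) give

$$\mathbb E\psi(\vartheta+\sqrt s\,\zeta_\perp)-\psi(\vartheta)=\frac12\int_0^s\mathbb E\,\mathrm{tr}\big(P\nabla^2\psi(\vartheta+\sqrt t\,\zeta_\perp)\big)\,dt\le\frac{s\tau_l}2.$$

Condition on $\chi$ and take $s=\|u\|^2\chi/r^2$. Since $\mathbb E\chi=r$, the orthogonal component increases the expectation of $\psi$ by at most $\tau_l\|u\|^2/(2r)$.

For the parallel component, (15) implies $u'\nabla^2\psi\,u\le\tau_l\|u\|^2$ everywhere. The variable $\chi/r-1$ has mean zero and variance $2/r$. By Taylor's theorem, this component increases the expectation by at most $\tau_l\|u\|^2/r$. Thus

$$\mathbb E\psi\big(\theta+(S_l-P_l)u\big)\le\psi(\theta)+\frac{3\tau_l}{2r_l}\|u\|^2.$$

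This holds for every $\theta$, and the sketches are independent. Applying it to each $l$ in turn proves the lemma. ∎
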